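# Off-policy reinforcement learning for constrained optimal control without an excitation condition: convergence to the best cost the data can guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off-policy reinforcement learning (RL) method of Luo, Wu, Huang and Liu for input-constrained optimal control assumes excitation at every iteration, an admissible initial policy and differentiable value functions. This paper modifies their update and removes these three assumptions. The setting is a Lipschitz control-affine system on a compact region, observed through noise-free trajectory segments that shrink and have a limiting distribution. We first identify the largest optimal cost among all Lipschitz systems consistent with that distribution. If this cost is integrable, the basis is complete and two design parameters are large enough, the critic approximates it in the mean to any prescribed accuracy, and the actor approximates the corresponding optimal input along the optimal trajectories. The limit is the true optimal cost exactly when the data determine the dynamics along an optimal trajectory. For smooth problems with full coverage, convergence is uniform and, under further local conditions, the learned policy is exponentially stabilizing. For independent samples with a coverage bound, we obtain an error estimate whose sampling term is optimal up to a logarithm.

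**Keywords:** Constrained optimal control; Off-policy reinforcement learning; Hamilton–Jacobi–Bellman equation; Partial coverage; Convex duality

## 1. Introduction

Optimal feedback design under actuator limits leads to a Hamilton–Jacobi–Bellman equation (HJBE) with a nonquadratic input cost (Lyshevski, 1998). Abu-Khalaf and Lewis (2005) treated this equation by model-based policy iteration. Building on the off-policy identity of Jiang and Jiang (2014), Luo, Wu, Huang, and Liu (2015) replaced the model by recorded trajectories. Their main result, Theorem 2, asserts pointwise convergence of the critic and actor to the optimal ones. It requires an admissible initial policy, continuously differentiable value functions and linearly independent bases. It also requires a uniform lower bound on a regression matrix at every iteration, their condition (38).

Later work has examined such assumptions from several sides. Kundu and Kunisch (2020) and Ehring, Azmi, and Haasdonk (2025) studied the regularity needed by exact policy iteration, and Meng et al. (2024) considered model-based neural implementations. Bian and Jiang (2022) avoided an admissible initial policy through value iteration, with an excitation condition on the data. Yao, Zhang, Yang, and Zhu (2026) obtained finite-sample off-policy guarantees for discounted, uniformly elliptic diffusions, using a stability margin for their Galerkin matrices.

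Another line of work maximizes a subsolution of the HJBE (Vinter, 1993). Lu, Mathias, Meyn, and Kalsi (2022) made this approach model-free on a finite horizon and characterized when the feasible set is bounded. Khattabi, Tacchi-Benard, and Olaru (2026) computed data-driven cost bounds and proved convergence for data that are exciting near every state. Strong, Surya, Cho, Choi, and Tomlin (2026) derived conservative bounds from known Lipschitz constants. In discrete time, Desai, Farias, and Moallemi (2012) penalized violations of the Bellman inequality, and Zhan, Huang, Huang, Jiang, and Lee (2022) needed coverage of only one policy, given a realizable density ratio. For linear systems, van Waarde, Eising, Trentelman, and Camlibel (2020) studied what holds for all systems consistent with the data. To our knowledge, none of these works identifies the limit of a continuous-time nonlinear off-policy method under arbitrary coverage.

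This paper does so for a modified update, with the following results.

- Theorem 1 shows that the worst optimal cost over all Lipschitz systems consistent with the data equals the value $V_S$ of an explicit restricted control problem.
- Theorem 2, the main result, proves convergence to $V_S$ from any initialization, in the sense and under the conditions stated in the abstract. No excitation is assumed, and $V_S$ need not be continuous.
- Theorem 3 gives uniform convergence and closed-loop stability under smoothness and full coverage.
- Theorem 4 gives a finite-sample bound for independent samples under a coverage bound.

The unmodified recursion of Luo et al. is not analyzed here.

Section 2 states the problem, and Section 3 characterizes the attainable cost. Section 4 develops and analyzes the method. Section 5 contains examples, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $|v|_R^2=v^\top Rv$, and $[t]_+=\max(t,0)$. Lipschitz functions on a subset of $\mathbb R^n$ are extended to $\mathbb R^n$ when needed.

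## 2. Problem description

Let $\mathcal X$ be the closure of a bounded open neighborhood of $0\in\mathbb R^n$. Let $\mathcal U=[-\beta,\beta]^m$, with interior $\mathcal U^\circ$. Consider

$$\dot x=F(x,u):=f(x)+g(x)u,\qquad u\in\mathcal U,\tag{1}$$

where $f,g$ are unknown Lipschitz functions on $\mathcal X$ and $f(0)=0$. A *trajectory* is a solution of (1) on $[0,\infty)$, with measurable input, that stays in $\mathcal X$. Its cost is

$$\int_0^\infty\big(Q(x)+W(u)\big)\,dt,\qquad W(u)=2\sum_{l=1}^m r_l\int_0^{u_l}\varphi^{-1}(s)\,ds.\tag{2}$$

Here $Q$ is Lipschitz and positive definite, and $R=\operatorname{diag}(r_l)>0$. The function $\varphi:\mathbb R\to(-\beta,\beta)$ is an odd increasing bijection with Lipschitz constant $c_\varphi$, applied componentwise. Thus $W$ is convex and lower semicontinuous on $\mathcal U$, and finite on $\mathcal U^\circ$.

Let $V^*(\xi)$ be the infimum of (2) over trajectories from $\xi$. Since velocities are bounded, every trajectory of finite cost tends to the origin.

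Define

$$\Gamma(\nu)=\max_{u\in\mathcal U}\{2\nu^\top Ru-W(u)\}=2\sum_l r_l\int_0^{\nu_l}\varphi(s)\,ds,\qquad D(u,\nu)=W(u)+\Gamma(\nu)-2\nu^\top Ru.\tag{3}$$

The maximum is attained at $u=\varphi(\nu)$. Integrating the Lipschitz bound on $\varphi$ gives

$$D(u,\nu)\ge c_\varphi^{-1}|u-\varphi(\nu)|_R^2,\qquad D(\varphi(\bar\nu),\nu)\le c_\varphi|\nu-\bar\nu|_R^2.\tag{4}$$

In this notation, the HJBE and its feedback law are

$$\nabla V^{*\top}f+Q-\Gamma(\nu^*)=0,\qquad \nu^*=-\tfrac12R^{-1}g^\top\nabla V^*,\qquad u^*=\varphi(\nu^*).\tag{5}$$

## 3. Model-based characterization of the attainable cost

Let $S\subset\mathcal X\times\mathcal U$ be a closed set, representing the state–input pairs explored by the data. We assume $(0,0)\in S$, since the rest point is known without experiment.

**Definition 1** (*Consistent systems and supported cost*). Let $\mathcal N$ be the space of functions $p(x,u)=p_0(x)+p_1(x)^\top u$ that have Lipschitz coefficients and vanish on $S$.

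1. The *hull* $\widehat S$ is the common zero set of $\mathcal N$ in $\mathbb R^n\times\mathcal U$.
2. $V_S(\xi)\in[0,\infty]$ is the infimum of (2) over trajectories from $\xi$ with $(x(t),u(t))\in\widehat S$ for almost every $t$.
3. A system $\widetilde F=\tilde f+\tilde gu$ with Lipschitz coefficients is *consistent* if $\widetilde F=F$ on $S$. Its optimal cost is denoted by $\widetilde V^*$. □

The distance from $x$ to the projection of $S$ belongs to $\mathcal N$, so $\widehat S\subset\mathcal X\times\mathcal U$. The hull contains $(x,u)$ whenever $u\in\mathcal U$ is an affine combination of inputs explored at $x$.

A *triple* $\theta=(V,\nu,h)$ consists of a critic $V$, an actor $\nu$, and a scalar function $h$ that plays the role of $\nabla V^\top f$. We require that $\nu,h$ be Lipschitz on $\mathcal X$, that $V$ be the restriction of a function on $\mathbb R^n$ with Lipschitz gradient, and that $V(0)=0$. Put

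$$a_\theta=h-2\nu^\top Ru-\nabla V^\top F,\qquad b_\theta=\Gamma(\nu)-Q-h,\qquad e_\theta=|a_\theta|+[b_\theta]_+.\tag{6}$$

The function $a_\theta$ is affine in $u$, and $b_\theta$ depends only on $x$. Whenever $W(u)<\infty$,

$$a_\theta+b_\theta=D(u,\nu(x))-\nabla V^\top F-Q-W(u).\tag{7}$$

Call $\theta$ a *certificate* if $a_\theta=0$ on $S$ and $b_\theta\le0$ on $\mathcal X$. The first equality below is a data-restricted form of the duality of Vinter (1993).

**Theorem 1.** *For every $\xi\in\mathcal X$,*

$$V_S(\xi)=\sup_{\text{certificates}}V(\xi)=\sup_{\text{consistent systems}}\widetilde V^*(\xi).\tag{8}$$

*There is a sequence of certificates whose critics satisfy $0\le V\le V_S$ and converge pointwise to $V_S$. The infimum defining $V_S(\xi)$ is attained whenever it is finite.*

**Proof.** *Step 1: upper bounds.* For a consistent system, the components of $\widetilde F-F$ belong to $\mathcal N$. A trajectory in $\widehat S$ is therefore also a trajectory of that system, so $\widetilde V^*\le V_S$.

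For a certificate, $a_\theta\in\mathcal N$. Hence (7) gives $-\nabla V^\top F\le Q+W$ on $\widehat S$. Integrating along trajectories of finite cost gives $V\le V_S$.

*Step 2: penalization.* Extend $f,g,Q$ to bounded Lipschitz functions on $\mathbb R^n$, with $Q\ge0$. Let $\mathcal N_1$ consist of those $p\in\mathcal N$ that are bounded by $1$ and $1$-Lipschitz in $x$ on $\mathbb R^n\times\mathcal U$. This set is convex, symmetric, and compact for locally uniform convergence.

The function $\pi=\max_{p\in\mathcal N_1}p$ is nonnegative, Lipschitz and convex in $u$. Its zero set is $\widehat S$, because any element of $\mathcal N$ can be cut off and scaled into $\mathcal N_1$. For $j\ge1$, define

$$Y_j(x)=\inf\int_0^\infty\big(Q(y)+W(u)+j\pi(y,u)+j|v|\big)dt,\qquad \dot y=F(y,u)+v,\quad y(0)=x.$$

The infimum is over $\mathcal U$-valued $u$ and integrable $v$, with no state constraint.

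We have $Y_j(0)=0$. Traversing a straight segment in vanishing time with $u=0$ shows that $Y_j(x)\le j|x-x'|+Y_j(x')$. Thus $Y_j$ is $j$-Lipschitz. It is nondecreasing in $j$, and $Y_j\le V_S$ on $\mathcal X$.

Suppose $c=\lim_jY_j(\xi)<\infty$, and choose $(y_j,u_j,v_j)$ with penalized cost at most $c+1/j$. Then $v_j\to0$ in $L^1$, and the functions $y_j-\int_0^{\cdot}v_j$ are uniformly Lipschitz. Along a subsequence, $y_j\to y$ locally uniformly and $u_j\to u$ weakly-$*$. Since $F$ is affine in $u$, we have $\dot y=F(y,u)$. Weak lower semicontinuity of convex integrals gives, for every $T$,

$$\int_0^T(Q(y)+W(u))\,dt\le c,\qquad\int_0^T\pi(y,u)\,dt=0.$$

So $(y,u)$ is a trajectory in $\widehat S$ of cost at most $c$. This proves both $Y_j\uparrow V_S$ and attainment.

*Step 3: certificates.* Fix $j$ and put $s=1/(j+1)$. Choose $q>0$ such that $Q(x)\ge q$ for $x\in\mathcal X$ with $|x|\ge s/j$.

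Applying a constant $u\in\mathcal U^\circ$ and $v=0$ for a short time gives $-\nabla Y_j^\top F\le Q+W+j\pi$ wherever $Y_j$ is differentiable. Now $|\nabla Y_j|\le j$, and $F,Q,\pi$ are Lipschitz in $x$ uniformly in $u$. A sufficiently fine mollification $Y$ of $Y_j$ therefore satisfies $|Y-Y_j|\le s$ and

$$\inf_{u\in\mathcal U^\circ}\ \max_{p\in j\mathcal N_1}\{\nabla Y^\top F+Q+W+p\}(x,u)\ge-sq/2\qquad(x\in\mathcal X).$$

The expression in braces is convex in $u$, and continuous and affine in $p$ on a compact convex set. Under these conditions the minimax theorem of Fan (1953) allows the infimum and maximum to be interchanged. Thus, for each $x$, a single $p^x$ makes the expression at least $-sq/2$ for all $u\in\mathcal U^\circ$. The same $p^x$ makes it at least $-sq$ near $x$.

Combining finitely many $p^x$ by a Lipschitz partition of unity gives $p\in\mathcal N$ with

$$-\nabla Y^\top F-p\le Q+W+sq\quad\text{on }\mathcal X\times\mathcal U^\circ.\tag{9}$$

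Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,2s]$, $0\le\chi'\le1-s$ and $\chi(t)\ge(1-s)(t-3s)$. Put $V=\chi(Y)$, which vanishes for $|x|\le s/j$. Define $\nu$ and $h$ by matching coefficients of $u$ in

$$h-2\nu^\top Ru=\nabla V^\top F+\chi'(Y)p.$$

Then $a_\theta=\chi'(Y)p$ vanishes on $S$.

Where $\chi'(Y)>0$, we have $Y_j>s$, hence $|x|>s/j$ and $Q\ge q$. At such points (9) gives

$$2\nu^\top Ru-h\le(1-s)(Q+W+sq)\le Q+W.$$

Elsewhere the left side is zero, so it is again at most $Q+W$. Taking $u=\varphi(\nu)$ gives $b_\theta\le0$, and $\theta$ is a certificate. Since $V\ge0$ and $V\ge(1-s)(Y_j-4s)$, these critics converge to $V_S$ as $j\to\infty$.

*Step 4: worst-case systems.* For the certificate just constructed, choose $\delta>0$ with $\delta\max|F|\le q$, and set

$$\widetilde F=F+\frac{a_\theta\nabla V}{\max(|\nabla V|^2,\delta^2)},\qquad\psi=\frac{|\nabla V|^2}{\max(|\nabla V|^2,\delta^2)}\in[0,1].$$

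This system is consistent, and

$$-\nabla V^\top\widetilde F=(1-\psi)(-\nabla V^\top F)+\psi(2\nu^\top Ru-h).$$

If $\psi<1$, then either $\nabla V=0$, or $0<|\nabla V|<\delta$ and $Q\ge q$. In both cases $-\nabla V^\top F\le Q$. Hence $-\nabla V^\top\widetilde F\le Q+W$ on $\mathcal X\times\mathcal U$, and integration gives $V\le\widetilde V^*$. Together with Steps 1 and 3, this proves (8). □

**Remark 1.** If the recorded pairs lie in $S$, all consistent systems produce the same record. Without further knowledge, such as a numerical Lipschitz bound, no method can then guarantee a cost below $V_S$. When $V^*(\xi)<\infty$, attainment shows that $V_S(\xi)=V^*(\xi)$ if and only if $\widehat S$ contains an optimal trajectory from $\xi$. □

## 4. Data-based constrained optimal control

### 4.1. Off-policy reinforcement learning

The data are $M$ solution segments $(x_k(t),u_k(t))\in\mathcal X\times\mathcal U$, $0\le t\le\Delta t$, generated by arbitrary inputs. Write $\langle\cdot\rangle_k$ for the time average over segment $k$. For a target policy $\varphi(\bar\nu)$, define

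$$a_k(\theta)=\frac{V(x_k(0))-V(x_k(\Delta t))}{\Delta t}+\langle h-2\nu^\top Ru\rangle_k,$$

$$b_k(\theta;\bar\nu)=\big\langle2\nu^\top R\varphi(\bar\nu)-W(\varphi(\bar\nu))-Q-h\big\rangle_k.$$

Both are affine in $\theta$, and neither requires $f$ or $g$. They satisfy

$$a_k(\theta)=\langle a_\theta\rangle_k,\qquad b_k(\theta;\bar\nu)=\langle b_\theta-D(\varphi(\bar\nu),\nu)\rangle_k.\tag{10}$$

The sum $\Delta t\,(a_k+b_k)$ is the residual (27) of Luo et al. (2015). The function $h$ splits it into a part that tests agreement with the data and a part that involves the target policy. Bian and Jiang (2022) use a related separate approximation of the Hamiltonian.

### 4.2. The method of penalized residuals

Choose a probability measure $\rho$ on $\mathcal X$ describing the initial states of interest, and a penalty $\lambda>0$. A point mass is allowed. Define

$$G(\theta;\bar\nu)=-\int V\,d\rho+\frac\lambda M\sum_{k=1}^M\big(|a_k(\theta)|+[b_k(\theta;\bar\nu)]_+\big).$$

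Rewarding a large critic while penalizing violations follows the smoothed linear program of Desai et al. (2012). Also put

$$P(\theta)=\frac1M\sum_k\big(|\langle a_\theta\rangle_k|+[\langle b_\theta\rangle_k]_+\big),\qquad G(\theta)=-\int V\,d\rho+\lambda P(\theta),$$

and define the seminorm $\|\theta\|_M^2=M^{-1}\sum_k\langle|\nu|_R^2\rangle_k$. By (4) and (10),

$$G(\theta;\bar\nu)\le G(\theta)\le G(\theta;\bar\nu)+\lambda c_\varphi\|\theta-\bar\theta\|_M^2\tag{11}$$

for any triple $\bar\theta$ with actor $\bar\nu$.

### 4.3. Implementation of off-policy reinforcement learning

Let $\Theta$ be a compact convex set in a finite-dimensional space of triples.

**Algorithm 1.**

- *Step 1:* Collect the data. Choose any $\theta^{(0)}=\zeta^{(0)}\in\Theta$ and set $i=0$.
- *Step 2:* Put $\alpha_i=2/(i+2)$. Let $\bar\nu^{(i)}$ be the actor of $(1-\alpha_i)\theta^{(i)}+\alpha_i\zeta^{(i)}$.
- *Step 3:* Solve the convex program
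$$\zeta^{(i+1)}\in\arg\min_{\theta\in\Theta}\Big\{G(\theta;\bar\nu^{(i)})+\frac{2\lambda c_\varphi}{i+1}\|\theta-\zeta^{(i)}\|_M^2\Big\}.$$
- *Step 4:* Set $\theta^{(i+1)}=(1-\alpha_i)\theta^{(i)}+\alpha_i\zeta^{(i+1)}$, increase $i$, and return to Step 2. □

The output after $i$ steps is the critic $V^{(i)}$ and the policy $\varphi(\nu^{(i)})$.

**Remark 2.** Any minimizer may be used in Step 3, so the basis functions may be linearly dependent. Intermediate policies are never applied and need not be admissible. The averaging is Nesterov-type acceleration of a prox-linear step (Drusvyatskiy & Paquette, 2019; Tseng, 2008). □

### 4.4. Convergence analysis with approximation

Assume $\int V_S\,d\rho<\infty$. For each $\xi$ with $V_S(\xi)<\infty$, fix a trajectory $(x^\xi,u^\xi)$ in $\widehat S$ attaining $V_S(\xi)$, measurably in $\xi$.

Such a choice exists. The inputs form a compact metrizable space in the weak-$*$ topology. The argument of Step 2 in Theorem 1 shows that the feasible pairs $(\xi,u)$ form a closed set on which the cost is lower semicontinuous. These conditions give a Borel minimizer (Bertsekas & Shreve, 1978, Proposition 7.33).

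We measure the error by

$$E_T(\theta)=\int\Big(|V(\xi)-V_S(\xi)|+\int_0^TD\big(u^\xi(t),\nu(x^\xi(t))\big)dt\Big)d\rho(\xi).\tag{12}$$

By (4), the second term controls the mean-square error of the learned input along these trajectories. Define their occupation measure $\sigma_T$ and a tail term $\tau_T$ by

$$\int p\,d\sigma_T=\int\!\!\int_0^Tp(x^\xi,u^\xi)\,dt\,d\rho,\qquad\tau_T=\sup_{\theta\in\Theta}\int\big[(V-V_S)(x^\xi(T))\big]_+d\rho.$$

**Lemma 1.** *Suppose that*

$$\int e_\theta\,d\sigma_T\le\tfrac23\lambda P(\theta)+\eta\qquad\text{for all }\theta\in\Theta.\tag{13}$$

*Then, for every $\theta^\circ\in\Theta$ and $i\ge1$,*

$$E_T(\theta^{(i)})\le2\int(V_S-V^\circ)\,d\rho+2\lambda P(\theta^\circ)+\frac{8\lambda c_\varphi\|\theta^\circ-\theta^{(0)}\|_M^2}{i(i+1)}+3\eta+3\tau_T.\tag{14}$$

**Proof.** Fix $\theta$ and $\xi$. Put $y=(V-V_S)(\xi)$ and $d=\int_0^TD(u^\xi,\nu(x^\xi))\,dt$. The cost accumulated on $[0,T]$ is $V_S(\xi)-V_S(x^\xi(T))$. Integrating (7) therefore gives

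$$y+d\le z:=\int_0^Te_\theta(x^\xi,u^\xi)\,dt+\big[(V-V_S)(x^\xi(T))\big]_+.$$

Since $d,z\ge0$, we have $[y]_+\le z$, and so

$$|y|+d=(y+d)+2[y]_+-2y\le3z-2y.$$

Integrating in $\xi$ and using (13) gives

$$E_T(\theta)\le2\Big(\int V_S\,d\rho+G(\theta)\Big)+3\eta+3\tau_T.\tag{15}$$

It remains to bound $G(\theta^{(i)})$. Write $G_i=G(\cdot\,;\bar\nu^{(i)})$, $\gamma_i=2\lambda c_\varphi/(i+1)$ and $t_i=\|\theta^\circ-\zeta^{(i)}\|_M^2$. Optimality in Step 3 and convexity of $G_i$ imply

$$G_i(\zeta^{(i+1)})+\gamma_i\|\zeta^{(i+1)}-\zeta^{(i)}\|_M^2\le G_i(\theta^\circ)+\gamma_i(t_i-t_{i+1}).$$

Using (11), convexity and $\lambda c_\varphi\alpha_i\le\gamma_i$, we obtain

$$\begin{aligned}G(\theta^{(i+1)})&\le G_i(\theta^{(i+1)})+\lambda c_\varphi\alpha_i^2\|\zeta^{(i+1)}-\zeta^{(i)}\|_M^2\\&\le(1-\alpha_i)G(\theta^{(i)})+\alpha_iG(\theta^\circ)+\alpha_i\gamma_i(t_i-t_{i+1}).\end{aligned}$$

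Subtract $G(\theta^\circ)$, multiply by $(i+1)(i+2)$ and sum. This gives

$$i(i+1)\big(G(\theta^{(i)})-G(\theta^\circ)\big)\le4\lambda c_\varphi t_0.$$

Substitution into (15) proves (14). □

Let $\hat\mu_M$ be the empirical distribution of the initial pairs $(x_k(0),u_k(0))$. Define the mean segment size

$$d_M=\frac1M\sum_k\sup_t\big|(x_k(t),u_k(t))-(x_k(0),u_k(0))\big|.$$

If inputs are constant on each segment, then $d_M=O(\Delta t)$. If $a_\theta$ and $b_\theta$ are $\ell$-Lipschitz, then

$$\Big|P(\theta)-\int e_\theta\,d\hat\mu_M\Big|\le2\ell d_M.\tag{16}$$

Given a sequence of basis triples, let $\Theta_{L,B}$ consist of the combinations of the first $L$ for which $V,\nabla V,\nu,h$ are bounded by $B$ and $B$-Lipschitz on $\mathcal X$. This set is compact and convex, and its definition does not involve the model.

Call the basis *complete* if every triple is, for some $B$, a uniform limit of triples $\theta_L\in\Theta_{L,B}$, with $\nabla V$ also converging uniformly. Polynomials are complete: extend and mollify the triple, approximate it in $C^2$ on a cube, and subtract the critic's value at $0$.

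**Theorem 2.** *Consider data sets such that $d_M\to0$ and $\hat\mu_M\to\mu$ weakly. Let $S=\operatorname{supp}\mu$ contain $(0,0)$, let $\int V_S\,d\rho<\infty$, and let the basis be complete.*

*For all $\varepsilon,T>0$ there is $B_0$ with the following property. For each $B\ge B_0$ there is $\lambda_0$, and for each $\lambda\ge\lambda_0$ there is $N$, such that Algorithm 1 on $\Theta_{L,B}$ satisfies*

$$E_T(\theta^{(i)})\le\varepsilon\qquad\text{for all }L,M,i\ge N\text{ and every }\theta^{(0)}\in\Theta_{L,B}.$$

**Proof.** Put $\eta=\varepsilon/9$. By Theorem 1 and dominated convergence, there is a certificate $\theta^\circ$ with $\int(V_S-V^\circ)\,d\rho\le\eta$. Completeness gives $B_0$ and triples $\theta_L\in\Theta_{L,B_0}$ converging to $\theta^\circ$. In particular, $\int e_{\theta_L}d\mu\to0$.

Fix $B\ge B_0$ and write $\Theta_B=\bigcup_L\Theta_{L,B}$. Uniformly in $L$,

$$\tau_T\le B\int|x^\xi(T)|\,d\rho\longrightarrow0\qquad(T\to\infty).$$

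Since $E_T$ is nondecreasing in $T$, we may enlarge $T$ so that $\tau_T\le\eta$.

The functions $a_\theta,b_\theta$, for $\theta\in\Theta_B$, are uniformly bounded and uniformly Lipschitz. We claim that some $\kappa>0$ satisfies

$$\int e_\theta\,d\sigma_T\le\kappa\int e_\theta\,d\mu+\eta\qquad\text{for all }\theta\in\Theta_B.\tag{17}$$

Otherwise, choose a violating triple for each $\kappa=1,2,\dots$. Along a subsequence, their residuals converge uniformly to Lipschitz functions $a(x,u)$ and $b(x)$, with $a$ affine in $u$, and

$$\int(|a|+[b]_+)\,d\mu=0,\qquad\int(|a|+[b]_+)\,d\sigma_T\ge\eta.$$

The first equality shows that $a$ and $[b]_+$ vanish on $S$. Both belong to $\mathcal N$, so both vanish on $\widehat S$. This contradicts the second relation, because $\sigma_T$ is carried by $\widehat S$. The claim follows.

Set $\lambda_0=3\kappa/2$ and fix $\lambda\ge\lambda_0$. Weak convergence is uniform over bounded, uniformly Lipschitz families. Together with (16), this gives

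$$\omega_M:=\sup_{\theta\in\Theta_B}\Big|P(\theta)-\int e_\theta\,d\mu\Big|\longrightarrow0.$$

By (17), condition (13) holds with $\eta+\kappa\omega_M$ in place of $\eta$. Lemma 1, with comparison triple $\theta_L$, now gives

$$E_T(\theta^{(i)})\le8\eta+2\max_{\mathcal X}|V_L-V^\circ|+2\lambda\int e_{\theta_L}d\mu+(2\lambda+3\kappa)\omega_M+\frac{32\lambda c_\varphi B^2\max_lr_l}{i(i+1)}.$$

For all sufficiently large $L,M,i$, the terms after $8\eta$ sum to at most $\eta$. □

**Remark 3.** Weak convergence of $\hat\mu_M$ holds almost surely for independent, identically distributed samples and for stationary ergodic samples. Deterministic records are also allowed. The condition $(0,0)\in S$ can be met by adding a fixed proportion of rest segments. The thresholds $B_0$ and $\lambda_0$ depend on the system, and the theorem gives no rule for computing them from data. □

We next consider the smooth setting with full coverage.

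**Theorem 3.** *In addition to the hypotheses of Theorem 2, assume the following.*

- *$\widehat S=\mathcal X\times\mathcal U$.*
- *$V^*$ extends to a function with Lipschitz gradient and solves (5) on $\mathcal X$.*
- *$\varphi\in C^1$ and $\varphi'>0$.*
- *For some $c_0>0$, every ball of radius $r\le1$ centered in $\mathcal X$ has $\rho$-measure at least $c_0r^n$.*

*Then:*

*(1) $B_0$ can be chosen independently of $\varepsilon$ and $T$. For fixed $B$, there is $C$ such that every $\theta\in\Theta_B$ satisfies*

$$\max_{\mathcal X}|V-V^*|+\max_{\mathcal X}|\nu-\nu^*|\le C\,E_1(\theta)^{1/(n+3)}.$$

*Hence the convergence in Theorem 2 is uniform on $\mathcal X$.*

*(2) Suppose also that $Q\ge q_0|x|^2$ with $q_0>0$, that $\nu(0)=0$, and that $\nu,\nu^*$ have $B$-Lipschitz derivatives on a fixed ball about $0$. If $s=\max_{\mathcal X}|\nu-\nu^*|$ is small enough, then $\varphi(\nu)$ is exponentially stabilizing on every sublevel set of $V^*$ contained in the interior of $\mathcal X$. Its cost there is at most $V^*/(1-Cs)$.*

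**Proof.** Below, $c$ and $C$ denote positive constants independent of $\theta$.

(1) Here $V_S=V^*$. The triple $\theta^*=(V^*,\nu^*,\nabla V^{*\top}f)$ has $a_{\theta^*}=b_{\theta^*}=0$, so it serves as $\theta^\circ$ for every $\varepsilon$. Integrating (7) for $\theta^*$ along an optimal trajectory shows that $u^\xi=\varphi(\nu^*(x^\xi))$ almost everywhere.

Let $|\nu-\nu^*|$ attain its maximum $s$ at $\xi_0$. The actors are Lipschitz and velocities are bounded. Hence $|\nu-\nu^*|(x^\xi(t))\ge s/2$ whenever $|\xi-\xi_0|\le cs$ and $t\le cs$. We may take $cs\le1$, since $s$ is bounded.

At these points $D\ge cs^2$, by (4) and the positive lower bound of $\varphi'$ on bounded sets. Thus $E_1(\theta)\ge cs^{n+3}$. The same spatial argument gives $E_1(\theta)\ge c\max|V-V^*|^{n+1}$. The critic error is bounded, so the stated estimate follows.

(2) The origin minimizes $V^*$, so $\nu^*(0)=0$. Put $w=\nu-\nu^*$. Taylor's formula at distance $\sqrt s$ from the origin gives $|\nabla w(0)|\le C\sqrt s$. Hence $|w(x)|\le C\sqrt s\,|x|$ for $|x|\le\sqrt s$. For $|x|\ge\sqrt s$, the same bound follows from $|w|\le s$.

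Along $u=\varphi(\nu(x))$, relations (7) and (4) now give

$$\frac{d}{dt}V^*=D(u,\nu^*)-Q-W(u)\le-(1-Cs)\big(Q+W(u)\big).$$

This proves invariance of the sublevel sets and the cost bound.

Finally, $V^*\le C|x|^2$ because its gradient is Lipschitz and vanishes at $0$. Also $V^*\ge c|x|^2$, because $Q\ge q_0|x|^2$ and $|\dot x|\le C|x|$ along optimal trajectories. Exponential decay follows. □

The actor conditions in part (2) are convex and may be added to the definition of $\Theta_{L,B}$. For polynomial bases, $\theta^*$ remains approximable after shrinking the ball and increasing $B$. The proof of Theorem 2 then applies unchanged.

A quantitative version of (17) gives a rate. Define the seminorm

$$\|\theta\|_*=\max|a_\theta|+\max\Big(2\beta\sum_lr_l|\nu_l|+|h|\Big).$$

**Theorem 4.** *Let the initial pairs be independent with law $\mu$. Let $S=\operatorname{supp}\mu$ contain $(0,0)$, and let $\int V_S\,d\rho<\infty$. Suppose that $\Theta$ lies in a space of dimension $L$, and that on $\Theta$ we have $\|\theta\|_*\le H$ and $a_\theta,b_\theta$ are $\ell$-Lipschitz. Assume*

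$$\int|p|\,d\sigma_T\le\kappa\int|p|\,d\mu\quad\text{for all Lipschitz }p\text{ affine in }u,\tag{18}$$

*and take $\lambda\ge3\kappa$. With probability at least $1-\delta$, for all $i\ge1$ and $\theta^\circ\in\Theta$,*

$$\begin{aligned}E_T(\theta^{(i)})\le{}&2\int(V_S-V^\circ)\,d\rho+2\lambda\max_Se_{\theta^\circ}+3\tau_T\\&+8\lambda\Big(H\frac{L\ln(3M)+\ln(1/\delta)}M+\ell d_M+\frac{c_\varphi\|\theta^\circ-\theta^{(0)}\|_M^2}{i^2}\Big).\end{aligned}\tag{19}$$

**Proof.** We have $0\le e_\theta\le H$ and $|e_\theta-e_{\theta'}|\le\|\theta-\theta'\|_*$. By volume comparison, $\Theta$ has an $H/M$-net with at most $K=(3M)^L$ points.

A random variable $Z\in[0,1]$ satisfies $\mathbb E\exp(-Z)\le\exp(-\mathbb EZ/2)$. Apply this to $Z=e_\theta/H$, and use Markov's inequality and a union bound over the net. With probability at least $1-\delta$, every net point satisfies

$$\int e_\theta\,d\mu\le2\int e_\theta\,d\hat\mu_M+\frac{2H\ln(K/\delta)}M.$$

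Passing to arbitrary $\theta\in\Theta$ adds at most $3H/M$.

Apply (18) separately to $a_\theta$ and $[b_\theta]_+$, and then use (16). This gives (13) with

$$\eta=\kappa\Big(4\ell d_M+H\frac{3+2\ln(K/\delta)}M\Big).$$

The initial pairs lie in $S$ almost surely, so $P(\theta^\circ)\le\max_Se_{\theta^\circ}+2\ell d_M$. Substitution into (14) proves (19). □

**Remark 4.** Only one triple has to be approximated in (19), and no eigenvalue of a regression matrix appears. The constant $\kappa$ generally grows with $T$.

To verify (18), suppose the state marginal of $\sigma_T$ has density at most $\kappa_0$ relative to that of $\mu$. Suppose also that the recorded input $u'$ has conditional mean $\bar u(x)$ and conditional covariance $\Sigma(x)\ge\gamma^2I$. Every $p$ affine in the input satisfies

$$p(x,u)=\mathbb E\big[p(x,u')\{1+(u-\bar u)^\top\Sigma^{-1}(u'-\bar u)\}\mid x\big].$$

So (18) holds with $\kappa=\kappa_0(1+4m\beta^2/\gamma^2)$. The optimal input itself need never have been tried. □

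## 5. Analytical examples

**Example 1** (*No probing signal*). Let $S$ be the graph over $\mathcal X$ of one Lipschitz feedback $u_b$ that keeps $\mathcal X$ invariant, has $\rho$-integrable cost and satisfies $u_b(0)=0$. The components of $u-u_b(x)$ belong to $\mathcal N$. Thus $\widehat S=S$, and $V_S$ is the cost of $u_b$. Algorithm 1 recovers this cost and input, and Theorem 1 shows that nothing better can be guaranteed.

This includes $u_b=u^*$. In that case the actor columns of the regression matrix of Luo et al. vanish at the target $\nu^*$, so their excitation condition fails at the policy being sought.

If $m=1$ and $S$ contains the graphs of two feedbacks that differ on a dense set, then $\widehat S=\mathcal X\times\mathcal U$ and $V_S=V^*$. Neither feedback needs to be stabilizing.

**Example 2** (*Sharpness of the sampling term*). We use Assouad's hypercube argument (see Tsybakov, 2009). Take $n=m=1$, $\mathcal X=[-3,3]$, $\varphi=\tanh$, $R=1$, $Q=x^2$ and $T=2$. Let $\rho$ be the point mass at $2$. Fix $\kappa\ge128$ and $M\ge\kappa L$, and put $w=\kappa/(64M)$.

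Choose disjoint intervals $I_1,\dots,I_L\subset[1,2]$ of length $w$. Let $\psi_j$ be a Lipschitz function with values in $[0,1]$, supported in $I_j$ and equal to $1$ on its middle half. For $s\in\{0,1\}^L$, set

$$g_s=1+\sum_js_j\psi_j,\qquad\nu_s=-xg_s,\qquad f_s=\frac{\Gamma(\nu_s)-x^2}{2x},\qquad f_s(0)=0.$$

Then $V^*=x^2$, with optimal actor $\nu_s$. Since $W(\tanh\nu)\le\nu^2$, the optimal trajectory satisfies $x/2\le-\dot x\le5x/2$, and $-\dot x\le x$ for $x\le1$. It crosses $[1,2]$ and remains above $1/8$ until time $2$. Its occupation density is at most $16$ everywhere and at least $1/5$ on $[1,2]$.

With probability $64/\kappa$, draw the initial state uniformly from $[0,2]$ and hold an independent, equally likely input $\pm1$. Otherwise, record the rest point. An affine $p$ satisfies $|p(x,u)|\le|p(x,1)|+|p(x,-1)|$, so (18) holds.

Let $\Theta$ be the convex hull of the optimal triples. The supports of the $\psi_j$ are disjoint, so $\Theta$ lies in a space of dimension $L+1$. Moreover, $H$ is bounded by an absolute constant, and the first three terms of (19) vanish at the true triple. With $\lambda=3\kappa$, small $\Delta t$ and large $i$, the bound is $O(\kappa L\ln M/M)$ at fixed confidence.

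For the lower bound, take any $\Delta t\le w/6$. All speeds are below $6$, so a segment can meet $I_j$ only if it starts within $w$ of that interval. With probability at least $(1-3/(2M))^M\ge1/16$, no segment starts there. On this event, the data do not depend on $s_j$.

On the middle half of $I_j$, the two possible optimal inputs differ by at least

$$\gamma_0=\min_{1\le x\le2}(\tanh2x-\tanh x)>0.$$

Averaging over $s$ and using (4), every learning method satisfies

$$\max_s\mathbb E\,E_2\ge L\cdot\frac1{16}\cdot\frac w2\cdot\frac15\cdot\frac{\gamma_0^2}4=c\,\frac{\kappa L}M,$$

where $c>0$ is absolute. Thus the sampling term of (19) is optimal up to the logarithm over classes specified by $\kappa$, $L$ and a fixed $H$. The Lipschitz constants of these systems grow with $M$.

## 6. Conclusions

Splitting the off-policy residual and penalizing one part on one side only gives an iteration that needs no excitation condition, admissible initial policy or differentiable value function. Under the hypotheses of Theorem 2, its limit is the best cost that can be guaranteed over all Lipschitz systems consistent with the explored set.

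The analysis uses noise-free data and shrinking segments. Closed-loop stability is proved only under the hypotheses of Theorem 3. Measurement noise, data-based selection of $B$ and $\lambda$, and closed-loop guarantees for nonsmooth problems remain to be treated.
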